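# Zipf's Law for Adaptive-Liquidity Market Makers with Tapered Price Spaces

Claude

*Autonomous unpublished manuscript*

An adaptive-liquidity market maker deepens as volume grows, and a deeper market draws larger trades. Li and Wortman Vaughan [2013] analyzed such markets with the volume taken as given. We ask how much trade this feedback produces. Our traders are myopic, risk neutral, and free of budget constraints, and they share a posterior that moves continuously until it reveals the outcome. We study *turnover*, the money spent on securities that end up worthless. For every market in Li and Wortman Vaughan's class with a bounded conjugate function, turnover exceeds $x$ with probability $O(1/x)$. If the price space tapers at the vertices of the simplex, as their ball-shaped price spaces do, the probability is $\Theta(1/x)$. The market maker then almost surely ends with its worst-case loss on the realized outcome, although it sells every share at a fair price. For two outcomes and a smooth tapered price space, we find the exact constant. It is four times the subsidy times the area of the price space, divided by an integral of the information loss, whatever the law of the continuous posterior.

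Additional Key Words and Phrases: Automated market makers, prediction markets, martingales, power laws

## 1. INTRODUCTION

A prediction market for an election might sell one security for each candidate, worth \$1 if that candidate wins. When news makes a security look cheap, traders buy it until it no longer does. If the seller is an automated market maker, the amount they buy depends on its liquidity. In the markets of Hanson [2003] and Abernethy et al. [2013], liquidity is set before trading begins.

Othman et al. [2010] and Othman and Sandholm [2011] let liquidity grow with volume. Li and Wortman Vaughan [2013] derived a general class of such markets from axioms. Each is described by a *price space* $\mathbb Y$, which bulges out from the probability simplex, and a convex function $R$. The bulge creates a bid-ask spread, which hides some information but pays for added depth. Their profit guarantee requires high volume, which they regard as a property of the traders.

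However, volume also depends on the market. Each swing of opinion leaves the market deeper, so the next swing takes larger purchases, which deepen it again. How far does this process go before the outcome is known?

We answer this question for the myopic, risk-neutral traders that Li and Wortman Vaughan use to define information loss. We assume that they have unlimited budgets and share a posterior that moves continuously and eventually reveals the outcome. We also assume that $R$ is bounded. Let $M$ be the *turnover*, the total spent on losing securities. Let $Z_0>0$ be the *subsidy*, the market maker's worst-case loss on each outcome averaged under the prior. We obtain two main results.

- For any number of outcomes, $\Pr(M>x)=O(1/x)$. If $\mathbb Y$ is *tapered*, meaning that the spread closes at a regular rate as an outcome becomes certain, then $\Pr(M>x)=\Theta(1/x)$. This is Zipf's law: turnover is finite, but its mean is infinite. In these markets the market maker also loses its whole subsidy with probability one.

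- For two outcomes, if $\mathbb Y$ is tapered and its curved boundary has no flat pieces or interior corners, then
$$\Pr(M>x)\sim\frac{4\,\mathrm{area}(\mathbb Y)}{J(\mathbb Y)}\cdot\frac{Z_0}{x}.$$
Here $J(\mathbb Y)$ is the information loss $p_1+p_2-1$, integrated along the boundary against the logarithm of its absolute slope. The function $R$ and the law of the posterior enter only through $Z_0$.

Some condition at the vertices is needed. For the liquidity-sensitive market of Othman et al. [2010], which is not tapered, we show that turnover has finite mean and the market maker breaks even in expectation.

Section 2 reviews the markets and related work, and Section 3 introduces the trading model. Section 4 treats any number of outcomes. Section 5 computes the constant for two outcomes and uses it to compare price spaces.

## 2. BACKGROUND AND RELATED WORK

There are $n\ge2$ outcomes, and security $i$ pays \$1 on outcome $i$. We write $\Delta_n$ for the simplex, $e_i$ for its vertices, and $\|\cdot\|$ for the 1-norm. The letter $K$ denotes a finite constant that depends only on the market and may change from line to line.

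### 2.1. Duality-Based Buy-Only Markets

The state $q\in\mathbb R^n_+$ records the shares sold so far. A bundle $r\succeq0$ costs $C(q+r)-C(q)$, where
$$C(q)=\max_{p\in\mathbb Y}\;p\cdot q-R(p).$$
When the maximizer is unique, it is the price vector $p(q)$. Taking $R=0$ gives the homogeneous cost function $h(q)=\max_{p\in\mathbb Y}p\cdot q$.

*Definition 2.1 (Admissible Market).* A market is *admissible* if $\mathbb Y$ is a compact convex subset of $\{p\succeq0:\|p\|\ge1\}$, the function $R$ is bounded, closed, and convex on $\mathbb Y$, and $h(e_i)\ge1$ and $h(e_i+e_j)>1$ for all $i\ne j$.

**All markets below are admissible.** In particular, $h$ is nondecreasing, $h(q)\ge\max_iq_i$, and $|C-h|\le K$.

This covers the markets with bounded $R$ that satisfy the six axioms of Li and Wortman Vaughan. Their no-arbitrage axiom gives the constraint on $\mathbb Y$, and bounded loss gives $h(e_i)\ge1$. Their liquidity adaptation axiom says that $p(q+r)-p(q)\to0$ for fixed $r$ as $\|q\|\to\infty$, and it gives the last condition. Indeed, suppose $h(e_i+e_j)=1$, and let $q=\lambda(e_i+e_j)$. By convexity, $p_i(q+\rho e_i)\ge1-2K/\rho$, and likewise for $j$. Fixing a large $\rho$ and letting $\lambda\to\infty$ gives $p_i(q)+p_j(q)>1$, a contradiction.

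### 2.2. Trading Dynamics

Later work on adaptive liquidity has broadened the class of mechanisms [Abernethy et al. 2014] and treated the choice of liquidity as a learning problem [Nueve et al. 2026]. It does not derive the distribution of trade.

The closest dynamic models concern token exchanges with fees. Milionis et al. [2023] compute arbitrage profits. For geometric mean market makers facing continuous prices, Fukasawa et al. [2023] show that arbitrage-driven reserves have finite variation and that the pool's value is a stochastic integral. Equation (3) below is the analogue of their identity. Najnudel et al. [2024] describe the pool price by reflection between two barriers, as we do in Lemma 5.2, and Lee et al. [2024] compute long-run growth rates. We study a different quantity, the total trade before an event resolves, across a whole class of market makers.

Random multiplicative growth is a classical source of power laws [Kesten 1973; Goldie 1991], and a mean multiplier of one is the usual explanation of Zipf's exponent [Gabaix 1999]. We use Goldie's theorem for homogeneous markets with two outcomes. With more outcomes or a general $R$, the multipliers need not be independent, and other arguments are required. Standard facts of stochastic calculus can be found in Revuz and Yor [1999].

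## 3. A MODEL OF INFORMED TRADE

Let $\omega$ be the outcome, and let $b_i(t)=\Pr(\omega=i\mid\mathcal F_t)$ be the traders' posterior. Trading takes place on $[0,T)$, where $T\in(0,\infty]$ is the first time $b$ reaches a vertex. We assume that $b(0)$ is deterministic, that $b$ is continuous, and that $b(t)\to e_\omega$ as $t\to T$. A hitting time that does not occur is set to $T$, and values at $T$ are limits.

We measure the remaining uncertainty by $g(b)=\sum_ib_i(1-b_i)$, which lies between $1-\max_ib_i$ and twice that number. Two estimates will be used repeatedly. The first is that, for a constant $c>0$ depending only on $\mathbb Y$,
$$h(q)-b\cdot q\ge c\,g(b)\|q\|\qquad(q\succeq0,\ b\in\Delta_n).\tag{1}$$
To see this, let $\mu=\min_{i\ne j}h(e_i+e_j)>1$, and let $q_i$ be the largest coordinate of $q$. Then $q_i\le h(q)$, and $q_j\le h(q)/\mu$ for $j\ne i$. So the left side is at least $(1-1/\mu)(1-b_i)h(q)$, and $h(q)\ge\|q\|/n$.

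For the second, write $\langle b\rangle=\sum_i\langle b_i\rangle$ for the quadratic variation. Itô's formula for $\sqrt{b_i(1-b_i)}$, together with $g\ge b_i(1-b_i)$, gives
$$\mathbb E\Big[\int_\sigma^Tg^{-3/2}\,d\langle b\rangle\;\Big|\;\mathcal F_\sigma\Big]\le4n\tag{2}$$
for every stopping time $\sigma$.

### 3.1. Competitive Order Flow

An *order flow* is an adapted nondecreasing process $q(t)$ with deterministic $q(0)$. We take it to be right-continuous, except that a purchase immediately after time $0$ is allowed. It is *competitive* if it has the following two properties for all $t<T$.

PROPERTY 1 (NO PROFITABLE PURCHASE). *For all $r\succeq0$, $\;C(q(t)+r)-C(q(t))\ge b(t)\cdot r$.*

PROPERTY 2 (FAIR EXECUTION). *$C(q(t))-C(q(0))=\int_0^tb\cdot dq$.*

When prices exist, Property 1 says that $b(t)\preceq p(q(t))$, so the posterior lies in the *belief set* of Li and Wortman Vaughan. Property 2 says that each share sells for its current expected value. The pair has the form of the energetic formulation of hysteresis [Mielke and Theil 2004].

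These properties describe myopic traders who arrive frequently. To show this we need a deterministic lemma, which we use again in Section 5.

LEMMA 3.1. *Let $b$ be a continuous path on a compact time interval that avoids the vertices. Let $C^k\to C$ and $b^k\to b$ uniformly. Let $q^k$ be nondecreasing paths with convergent initial states that satisfy Property 1 for $(C^k,b^k)$, and suppose that*
$$\Big|C^k(q^k(t))-C^k(q^k(0))-\int_0^tb\cdot dq^k\Big|\le\epsilon_k\|q^k(t)\|,\qquad\epsilon_k\to0.$$
*Then a subsequence converges pointwise to a path satisfying Properties 1 and 2 for $(C,b)$. Along it, the integrals $\int_0^tb_i\,dq_i^k$ converge to those of the limit.*

PROOF. Suppose each coordinate of $b$ varies by at most $\delta$ on $[t',t]$. The hypothesis and (1) give, for large $k$,
$$c\,g(b(t'))\|q^k(t)\|\le K(1+\|q^k(t')\|)+(\delta+2\epsilon_k)\|q^k(t)\|.$$
Since $g$ is bounded below along the path, a small $\delta$ lets us absorb the last term. Finitely many such intervals cover the path, so the $q^k$ are uniformly bounded. Helly's selection theorem gives a pointwise limit, and the Helly–Bray theorem gives convergence of the integrals. Both properties pass to the limit. □

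PROPOSITION 3.2. *Given any law of beliefs as above and any $q(0)$ satisfying Property 1, a competitive flow exists on a suitable probability space. It can be obtained as a limit in law of the purchases of myopic, risk-neutral traders.*

PROOF. Change the clock so that $T=\infty$. At each time $j/k$, let a trader buy a bundle of maximum expected profit, choosing the one of least Euclidean norm. A maximizer exists by (1).

The resulting path $q^k$ satisfies Property 1 for the step interpolation of $b$. The bundle $r$ bought at time $j/k$ costs between $b((j-1)/k)\cdot r$ and $b(j/k)\cdot r$. So Lemma 3.1 applies pathwise, and its bound makes the laws of $(b,dq^k)$ tight, with the vague topology on measures.

By Skorokhod representation and the lemma, any limit satisfies both properties. The identity $\mathbb E[(b(T)-b(t))\Phi]=0$, for bounded continuous functions $\Phi$ of the history before $t$, also passes to the limit. Thus $b$ remains the posterior. □

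From now on, $q$ is any competitive flow. The *volume* is $V_t=\|q(t)\|$, and the *turnover* is $M=M_T$, where
$$M_t=\sum_{j\ne\omega}\int_0^tb_j\,dq_j.$$

### 3.2. The Market Maker's Stake

Define the *reserve* on outcome $i$ by
$$w_i(q)=C(q)-q_i-\inf_{q'\succeq0}\big(C(q')-q_i'\big)\ge0.$$
Then $w_i(0)$ is the worst-case loss on outcome $i$, and $w_i(q)-w_i(0)$ is the profit on that outcome at state $q$. The reserve of the homogeneous market is $\hat w_i(q)=h(q)-q_i$, and $|w_i-\hat w_i|\le K$.

The *stake* is the expected reserve, $Z_t=b(t)\cdot w(q(t))$. If $q(0)=0$, then $Z_0$ is the subsidy described in the introduction. We assume throughout that $Z_0>0$. Integration by parts and Property 2 give
$$Z_t=Z_0+\int_0^tw(q(t'-))\cdot db(t').\tag{3}$$
So $Z$ is a continuous nonnegative local martingale. Let $\tau_z$ be the first time it reaches a level $z\ge Z_0$. Optional stopping and (1) give, respectively,
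$$\Pr(\tau_z<T)\le Z_0/z,\qquad Vg\le K(Z+1).\tag{4}$$

### 3.3. Tapered Price Spaces

Our lower bounds need a condition on $\mathbb Y$ near the vertices. It says that a trader who knows the outcome can take half of the homogeneous reserve with a purchase proportional to the volume so far.

*Definition 3.3 (Tapering).* The price space is *tapered* if there is a $\Lambda>0$ such that
$$\hat w_i(q+\Lambda\|q\|e_i)\le\tfrac12\hat w_i(q)\qquad\text{for all }q\succeq0\text{ and all }i.$$

For example, let $\mathbb Y$ be cut out by the $\ell_\alpha$-ball with center $-d\mathbf 1$ whose surface passes through every $e_i$, where $1<\alpha<\infty$ and $d\ge0$.

- If $d>0$, the supporting hyperplane at $e_i$ gives $\sum_{j\ne i}p_j\le\Lambda(1-p_i)$ with $\Lambda=(1+1/d)^{\alpha-1}$. The left side of the definition is then zero.
- If $d=0$, then $h$ is the $\ell_{\alpha'}$-norm for the conjugate exponent $\alpha'$. So $\hat w_i(q)$ is within constant factors of $\sum_{j\ne i}q_j^{\alpha'}/\|q\|^{\alpha'-1}$, and a large $\Lambda$ works.

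Thus all of these spaces are tapered, including the Euclidean balls of Li and Wortman Vaughan.

Iterating the definition, with $\Lambda_k=(1+\Lambda)^k-1$, gives
$$\hat w_i(q+\Lambda_k\|q\|e_i)\le2^{-k}\hat w_i(q).\tag{5}$$
Any $p\in\mathbb Y$ with $p_i\ge1$ satisfies $\|p-e_i\|\le\hat w_i(\mathbf 1+\rho e_i)$ for all $\rho\geq 0$, so $p=e_i$. Such a point exists because $h(e_i)\ge1$. Hence $e_i$ is the unique maximizer of $p_i$ on a tapered $\mathbb Y$, and $\hat w_i$ is nonincreasing in $q_i$.

LEMMA 3.4. *If $\mathbb Y$ is tapered, then $Z\le K(Vg+1)$ at all times.*

PROOF. Property 1 with $r=\rho e_i$ reads
$$w_i(q)\le w_i(q+\rho e_i)+\rho(1-b_i).\tag{6}$$
Let $i$ be the most likely outcome, and take $\rho=\Lambda V$. Then $w_i\le\frac12w_i+K+\Lambda Vg$. The other outcomes have total probability at most $g$ and reserves at most $K(V+1)$. □

## 4. THE TAIL OF TURNOVER

This section proves the following theorem.

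THEOREM 4.1. *For every admissible market and competitive flow,*
$$\Pr(M>x)\le K(Z_0+1)/x\qquad\text{for all }x>0.$$
*If $\mathbb Y$ is tapered, then also $\liminf_{x\to\infty}x\Pr(M>x)\ge Z_0/K$.*

The proof compares turnover with the peak of the stake. We first show that large turnover is unlikely without a large stake. We then find the exact law of the peak, and show that a large stake often produces large turnover.

### 4.1. The Upper Bound

Let $A_t=\int_0^tg\,dV$ be the volume weighted by uncertainty.

LEMMA 4.2. *For $z\ge Z_0+1$, we have $\mathbb E[A_{\tau_z}^2]\le K(Z_0+1)z$.*

PROOF. Itô's formula gives
$$d(Vg)=dA-V\,d\langle b\rangle-2V_-\,b\cdot db.$$
Up to time $\tau_z$ we have $Vg\le Kz$, by (4). Localization and (2) therefore give $\mathbb E[A_{\tau_z}-A_\sigma\mid\mathcal F_\sigma]\le Kz$ for every stopping time $\sigma\le\tau_z$. The jumps of $A$ up to $\tau_z$ are also at most $Kz$.

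Put $D_t=A_{t\wedge\tau_{2z}}-A_{t\wedge\tau_z}$. Since $D_T^2\le2\int(D_T-D_{t-})\,dD_t$, these bounds yield
$$\mathbb E[D_T^2]\le Kz\,\mathbb E[D_T]\le Kz^2\Pr(\tau_z<T)\le KZ_0z.$$
The same argument gives $\mathbb E[A_{\tau_{Z_0+1}}^2]\le K(Z_0+1)^2$. Summing the $L^2$ norms over successive doublings of the level proves the claim. □

Let $E_z$ be the event that $\tau_z<T$ and $b_j(\tau_z)>1/2$ for some $j\ne\omega$. We claim that, for $z\ge Z_0+1$,
$$M_{\tau_z}\le A_{\tau_z}+Kz+V_{\tau_z}\mathbf 1_{E_z}.\tag{7}$$
A share of security $j$ bought while $b_j\le1/2$ costs at most $g$, which accounts for the first term. Now let $j$ be a losing security with $b_j(\tau_z)\le1/2$. Its purchases at prices above $1/2$ all precede a time at which $b_j=1/2$. At that time $g\ge1/2$, so $V\le Kz$. The last term covers the remaining case.

To prove the upper bound in Theorem 4.1, choose $z$ so that the term $Kz$ in (7) equals $x/2$. If $z<Z_0+1$, the bound is trivial. Otherwise,
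$$\Pr(M>x)\le\Pr(\tau_z<T)+\Pr(A_{\tau_z}>x/2)\le K(Z_0+1)/x.$$
Restarting the argument at a stopping time $\sigma$ gives, on $\{\sigma<T\}$,
$$\Pr(M-M_\sigma>x\mid\mathcal F_\sigma)\le K(Z_\sigma+1)/x.\tag{8}$$

### 4.2. Losing the Subsidy

THEOREM 4.3. *If $\mathbb Y$ is tapered, then almost surely $Z_t\to0$ as $t\to T$, and the market maker's loss converges to its worst-case value $w_\omega(0)$. Moreover, $\Pr(\tau_z<T)=Z_0/z$ for all $z\ge Z_0$.*

PROOF. Almost every path of $Z$ is bounded. By (4) and Lemma 4.2, $Vg$ is then bounded and $A_T$ is finite.

Work on the event $\omega=i$, and let $y=1-b_i$. Eventually $y\le g$. The identity $d(Vy)=y\,dV+V_-\,dy$ shows that the continuous local martingale $\int V_-\,dy$ has a bounded path. It therefore converges, and $\int^TV^2\,d\langle y\rangle<\infty$. It follows that $Vy$ converges. A positive limit would give $\int^Ty^{-2}\,d\langle y\rangle<\infty$, so $\log y$ would converge, contradicting $y\to0$. Hence $Vy\to0$.

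Fix $k$, and put $\rho=\Lambda_kV_t+1$ and $q'=q(t)+\rho e_i$. Let $p$ attain the maximum defining $C(q')$. Then
$$p_i\ge\frac{C(q')-C(q(t))}{\rho}\ge b_i(t)\to1,$$
so $p\to e_i$. Since $e_i\in\mathbb Y$, the infimum in the definition of $w_i$ is at least $-R(e_i)$. Therefore
$$w_i(q')\le\hat w_i(q')+R(e_i)-R(p).$$
Now (5), (6), and lower semicontinuity of $R$ give $w_i(q(t))\le2^{-k}\hat w_i(q(t))+o(1)$. The quantity $\hat w_i(q(t))$ is eventually bounded, because $b_iw_i\le Z$. As $k$ is arbitrary, $w_i(q(t))\to0$.

Finally, $Z\le w_i+Ky(V+1)\to0$. Optional stopping for the bounded martingale $Z_{t\wedge\tau_z}$ gives the last claim. This step is Doob's maximal identity [Nikeghbali and Yor 2006]. □

The theorem is consistent with the profit guarantee of Li and Wortman Vaughan, which requires final prices away from the vertices. A tapered market may hold a large guaranteed profit along the way. If it stays open until the outcome is known, it gives all of that profit back.

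### 4.3. The Lower Bound

A large stake might consist of an enormous reserve on a very unlikely outcome, which would say little about turnover. The next lemma shows that this is atypical. Its auxiliary process is modeled on the martingales of Azéma and Yor [1979].

LEMMA 4.4. *If $\mathbb Y$ is tapered, there is an $\eta>0$, depending only on the market, such that for all $\lambda>0$,*
$$\limsup_{z\to\infty}\;\Pr(V_{\tau_z}>\lambda z\mid\tau_z<T)\le K\lambda^{-\eta}.$$

PROOF. By (4) and Lemma 3.4, there are $z_0\ge1$, $\kappa>0$, and $\eta\in(0,1/2]$ such that
$$\eta Z\le\kappa Vg\le Z/2\qquad\text{whenever }Z\ge z_0.$$
In this region, let $U=V^\eta(Z-\kappa Vg)$, so that $U\ge V^\eta Z/2$. Its derivative in $V$ is $V^{\eta-1}(\eta Z-(1+\eta)\kappa Vg)\le0$. The sign persists through jumps of $V$, since $Z$ and $g$ are continuous. Thus the finite-variation part of $dU$ is at most $\kappa V^{1+\eta}\,d\langle b\rangle$.

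Fix $z_1>\max(z_0,Z_0)$, take $z>z_1$, and condition on the history up to $\tau_{z_1}<T$. Let $\tau'$ be the next time at which $Z=z_0$. A level $\zeta\ge z_1$ is reached with conditional probability $z_1/\zeta$. Once it is reached, (2) and (4) bound the expected integral of $V^{1+\eta}\,d\langle b\rangle$ over $[\tau_\zeta,\tau_{2\zeta}]$ by $K\zeta^{1+\eta}$. Summing over $\zeta=2^jz_1<z$ and stopping at $\tau_z\wedge\tau'$ gives
$$\mathbb E[U_{\tau_z}\mathbf 1_{\tau_z<\tau'}\mid\mathcal F_{\tau_{z_1}}]\le U_{\tau_{z_1}}+Kz_1z^\eta.$$
Consequently,
$$z\Pr(\tau_z<\tau',\,V_{\tau_z}>\lambda z\mid\mathcal F_{\tau_{z_1}})\le\min\big\{z_1,\;2\lambda^{-\eta}(z^{-\eta}U_{\tau_{z_1}}+Kz_1)\big\}.$$
The event $\tau_{z_1}<T$ has probability $Z_0/z_1$. By bounded convergence, the expectation of the left side over this event has limit superior at most $KZ_0\lambda^{-\eta}$.

The paths we omitted satisfy $z\Pr(\tau'<\tau_z<T)\le Z_0z_0/z_1$. Divide by $z\Pr(\tau_z<T)=Z_0$ and let $z_1\to\infty$. □

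We can now finish the proof of Theorem 4.1. Choose $\lambda$ so that, for large $z$, the event $\{\tau_z<T,\ V_{\tau_z}\le\lambda z\}$ has probability at least $Z_0/(2z)$. On this event every reserve at time $\tau_z$ is at most $Kz$, while the posterior mean of the reserves is $z$. Hence $w_\omega(q(\tau_z))>z/2$ with conditional probability at least $1/(2K)$. Property 2 gives
$$w_\omega(q(t))-w_\omega(q(0))=M_t-\int_0^t(1-b_\omega)\,dq_\omega\le M.$$
So $M>z/2-\max_iw_i(q(0))$ with probability at least $Z_0/(4Kz)$. □

### 4.4. Markets That Do Not Taper

The market of Othman et al. [2010] has $h(q)=\alpha\|q\|\log\sum_i\exp\big(q_i/(\alpha\|q\|)\big)$, which strictly exceeds $\max_iq_i$ for $q\ne0$. This is enough to change both conclusions.

PROPOSITION 4.5. *If $h(q)>\max_iq_i$ for all nonzero $q\succeq0$, then $\mathbb E[M^{1+\eta}]<\infty$ for some $\eta>0$, and the market maker's expected profit from the flow is zero.*

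PROOF. By compactness and homogeneity, every $\hat w_i$ is within constant factors of $V$. So there are $\eta,\kappa>0$ with $\eta(Z+1)\le\kappa(V+1)\le(Z+1)/2$. As in Lemma 4.4,
$$(V+1)^\eta\big(Z+1-\kappa(V+1)\big)$$
is a local supermartingale, and it is at least $\kappa V^{1+\eta}$. Thus $\mathbb E[V_T^{1+\eta}]<\infty$, and $M\le V_T$. Also $Z\le K(V_T+1)$ is uniformly integrable, so $\mathbb E[w_\omega(q(T))]=Z_0=\mathbb E[w_\omega(q(0))]$. □

## 5. THE EXACT CONSTANT FOR TWO OUTCOMES

Let $n=2$, and write $u=b_1$. A tapered $\mathbb Y$ is the region between the segment $\Delta_2$ and a concave arc from $e_2$ to $e_1$. We call $\mathbb Y$ *smooth* if this arc contains no line segment and has no corner between its endpoints.

Parameterize the open arc by $\theta$, where $(e^\theta,1)$ is its normal. Then $\theta$ ranges over an open interval $I$ containing $0$. Write the corresponding point as $(a(\theta),1-\beta(\theta))$. In the homogeneous market, $a$ and $\beta$ are the ask and the bid for security 1 when $\log(q_1/q_2)=\theta$. Both are increasing homeomorphisms from $I$ onto $(0,1)$, and
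$$d\beta=e^\theta\,da.\tag{9}$$

The spread $s=a-\beta=p_1+p_2-1$ is the 1-norm information loss of Li and Wortman Vaughan. The area of $\mathbb Y$ and its *integrated information loss* are
$$|\mathbb Y|=\int_Is\,d\beta,\qquad J=\int_Is\,d\theta.$$
For $\theta\ge0$ we have $s\le p_2\le\hat w_1(e^\theta,2)$, which decays exponentially by (5). The case $\theta\le0$ is symmetric, so $J<\infty$.

THEOREM 5.1. *For every admissible two-outcome market with a smooth tapered price space, and every competitive flow,*
$$\lim_{x\to\infty}x\Pr(M>x)=\gamma Z_0,\qquad\text{where }\gamma=\frac{4|\mathbb Y|}{J}.$$

We first take $R=0$, cut the trading into cycles, and compute the effect of one cycle. We then show that a general market behaves like the homogeneous one once its stake is large.

### 5.1. Homogeneous Markets

In this subsection $C=h$. Call $(q,u)$ a *resting pair* if $q\ne0$, $0<u<1$, and Property 1 holds. Equivalently, $\theta=\log(q_1/q_2)$ lies in $I$ and $\beta(\theta)\le u\le a(\theta)$. At such a pair,
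$$Z=q_2(u-\beta)+q_1(a-u).\tag{10}$$

LEMMA 5.2. *From a resting pair, each continuous belief path in $(0,1)$ determines exactly one nondecreasing path satisfying Properties 1 and 2. This path is continuous. Security 1 is bought only when $u=a(\theta)$, and security 2 only when $u=\beta(\theta)$.*

PROOF. For existence, let $\theta$ be pushed upward by $a^{-1}(u)$ and downward by $\beta^{-1}(u)$, and remain constant otherwise. On a compact time interval these barriers are separated, so $\theta$ changes direction finitely often. Let its upward and downward variations be the increments of $\log q_1$ and $\log q_2$.

For uniqueness, consider any solution. A jump $r$ must cost exactly $b\cdot r$. By convexity and Property 1, it can involve only securities whose price equals their probability. There is at most one of these, since $s>0$, and buying it strictly raises its price. So there are no jumps.

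Property 2 now reads $\int(\nabla h-b)\cdot dq=0$, which gives the stated purchase rule. If two solutions have $\theta>\theta'$, then $\theta$ cannot rise and $\theta'$ cannot fall, so they never separate. Since the two securities are bought at disjoint sets of times, $\theta$ determines $q$. □

This flow commutes with scaling and with changes of clock. By the Dambis–Dubins–Schwarz theorem, we may take $u$ to be a Brownian motion stopped at $0$ or $1$. The law of $M$ then depends only on the initial pair, and we write $\Pr_{q,u}$ for the corresponding probability.

Start from the *reference pair* $q=(1,1)$, $u=a(0)$. Let $\sigma_1$ be the first time $u=\beta(0)$, and let $\sigma$ be the next time $u=a(0)$. The purchase rule gives $\theta\ge0$ before $\sigma_1$ and $\theta\le0$ between $\sigma_1$ and $\sigma$. It also gives $\theta=0$ at each of these times that occurs before $T$. Write $q(\sigma)=(X,X)$ if $\sigma<T$, and set $X=0$ otherwise.

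LEMMA 5.3. *The cycle $[0,\sigma]$ satisfies*
$$\mathbb E[X]=1,\qquad\mathbb E[X\log X]=J/s(0),\qquad\mathbb E[M_\sigma]=4|\mathbb Y|.$$

PROOF. For continuous $f_1,f_2\ge0$ on $I$, define
$$N_t=\int_0^tf_1(\theta)e^{-\theta}\,dq_1+\int_0^tf_2(\theta)e^{\theta}\,dq_2.$$
The main step is the identity
$$\mathbb E[N_\sigma]=\int_I(f_1+f_2)\,d\theta.\tag{11}$$

Consider the first half of the cycle, and suppose first that the $f_i$ have compact support. For $\theta\ge0$ in $I$, define
$$G(\theta)=\frac1{s(\theta)}\int_\theta^{\sup I}(f_1+f_2),\qquad\psi(\theta)=\int_0^\theta\frac{G\,da+f_2\,d\theta'}{s},\qquad\phi=\psi+G.$$
These functions are nonnegative and bounded, and $s\,d\phi=G\,d\beta-f_1\,d\theta$. Let
$$F=q_2(u-\beta)\phi+q_1(a-u)\psi.$$
By (9), a purchase of security 1, made at $u=a$, changes $F$ by
$$q_2(s\,d\phi-G\,d\beta)=-q_2f_1\,d\theta=-dN.$$
A purchase of security 2, made at $u=\beta$, changes it by
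$$q_1(s\,d\psi-G\,da)=q_1f_2\,d\theta=-dN.$$
Since $F$ is affine in $u$, the process $F+N$ is a nonnegative local martingale up to $\sigma_1$.

By (10), $F$ is at most a constant times $Z$. Also $F_{\sigma_1}=0$: this follows from $\psi(0)=0$ if $\sigma_1<T$, and from Theorem 4.3 otherwise. Hence
$$\mathbb E[N_{\sigma_1}]\le F_0=\int_0^{\sup I}(f_1+f_2),\tag{12}$$
with equality if $Z$ stopped at $\sigma_1$ is a uniformly integrable martingale. Monotone convergence removes the support restriction.

To obtain uniform integrability, take $f_1=f_2=s$. Then $dN=Z\,d\Gamma$, where $\Gamma=\log(q_1q_2)$. Along a localizing sequence of stopping times, integration by parts and (12) give $\mathbb E[Z\Gamma]\le2J$. Both coordinates of $q$ are at least $1$, so (10) gives $Z\le q_1q_2$. Thus $\mathbb E[Z\log^+Z]$ is bounded along the sequence, which proves uniform integrability.

So (12) is an equality. Since $\mathbb E[Z_{\sigma_1}]=s(0)$, the scale factor over the first half of the cycle has mean one. The second half is the same problem with the outcomes exchanged, multiplied by that factor. This proves (11) and $\mathbb E[X]=1$, and shows that $Z$ stopped at $\sigma$ is a uniformly integrable martingale.

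Taking $f_1=f_2=s$ in (11) now gives
$$2s(0)\,\mathbb E[X\log X]=\mathbb E\int_0^\sigma Z_\sigma\,d\Gamma_t=\mathbb E\int_0^\sigma Z_t\,d\Gamma_t=2J.$$

Finally, a share of security $j$ costs $b_j$ and loses with conditional probability $1-b_j$. So $\mathbb E[M_\sigma]=\mathbb E\int_0^\sigma u(1-u)\,dV$. This is the left side of (11) for $f_1=a(1-a)e^\theta$ and $f_2=\beta(1-\beta)e^{-\theta}$. Integration by parts and (9) give
$$\int_If_1\,d\theta=\int_I(2a-1)\,d\beta=2\int_I(a-\beta)\,d\beta=2|\mathbb Y|.$$
The boundary terms vanish because $a\to0$ at the lower end and $e^\theta(1-a)\le1-\beta\to0$ at the upper end. Exchanging the outcomes gives the same value for $f_2$. □

We use the following case of Theorem 2.3 of Goldie [1991].

*Let $X\ge0$ have $\mathbb E[X]=1$ and $\mathbb E[X\log^+X]<\infty$, and suppose that the law of $\log X$ given $X>0$ is nonarithmetic. Let $M'\ge0$ be finite and independent of $X$. If $\Pr(M'>x)-\Pr(XM'>x)$ is absolutely integrable over $x>0$, then $x\Pr(M'>x)$ converges to its integral divided by $\mathbb E[X\log X]$.*

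LEMMA 5.4. *As $x\to\infty$, we have $x\Pr_{q,u}(M>x)\to\gamma Z(q,u)$, uniformly on compact sets of resting pairs.*

PROOF. Start from the reference pair. Turnover is finite by Theorem 4.1. Scaling and the strong Markov property give $M=M_\sigma+XM'$, where $M'$ has the law of $M$ and is independent of $X$. Since $M\ge XM'$, the difference in Goldie's theorem is nonnegative, and its integral is $\mathbb E[M_\sigma]$.

To check the nonarithmetic condition, note that $X>1$ almost surely on $\{X>0\}$, because Brownian motion immediately exceeds $a(0)$. For any $\epsilon>0$, there is positive probability that $u$ completes the cycle within $[\beta(0)-\epsilon,a(0)+\epsilon]$, with no additional swing larger than $\epsilon$. For small $\epsilon$, on these paths $\theta$ stays near $0$ and changes direction at most twice. So $\log X$ takes arbitrarily small positive values with positive probability. Goldie's theorem and Lemma 5.3 give
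$$\varphi(x):=x\Pr(M'>x)\to\gamma s(0).$$

Now consider a compact set of resting pairs. No trade occurs until $u$ reaches $a(\theta)$ or $\beta(\theta)$, and $Z$ is affine in $u$. It therefore suffices to treat these two values of $u$. By scaling, we may also assume $\min(q_1,q_2)=1$.

The reference cycle visits each such $(\theta,u)$ with probability at least some $c'>0$, uniformly over the compact set. For $\theta\ge0$, let the belief first rise to $a(\theta)$ and then fall to $\beta(\theta)$. For $\theta<0$, do the reverse in the second half of the cycle. At these visits both coordinates of $q$ are at least $1$.

Starting from the given pair, write $M=B+X'M'$. Here $B$ is the turnover until the cycle ends, $X'$ is the scale at its end, and $M'$ has the reference law and is independent of $X'$. The strong Markov property at the visit, together with optional stopping, gives
$$s(0)\,\mathbb E[X']=Z(q,u),\qquad\Pr(X'>x)\le\frac{\Pr(X>x)}{c'},\qquad\Pr(B>x)\le\frac{\Pr(M_\sigma>x)}{c'}.$$
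Thus $X'$ and $B$ are uniformly integrable over the compact set. Since $\varphi$ is bounded,
$$x\Pr(X'M'>x)=\mathbb E[X'\varphi(x/X')]\to\gamma Z(q,u)$$
uniformly. For each $\delta>0$, also $x\Pr(B>\delta x)\to0$ uniformly, so adding $B$ does not change the limit. □

### 5.2. Restoring the Conjugate Function

We return to a general bounded $R$. Condition on $\tau_z<T$, and consider the rescaled pair $(q(\tau_z)/z,\,u(\tau_z))$. By Lemma 4.4, its laws are tight along any sequence $z\to\infty$. Let $\mathcal N$ be the set of all their limit points.

Every $\nu\in\mathcal N$ is carried by pairs that satisfy Property 1 for $h$ and have homogeneous stake $1$. Lemma 3.4 gives $K\|q\|g\ge1$ for these pairs, and Lemma 4.4 gives $\nu(\|q\|>\lambda)\le K\lambda^{-\eta}$. So $\mathcal N$ is a tight family of laws on resting pairs. Applying Lemma 5.4 on a large compact set, and the upper bound of Theorem 4.1 outside it, we obtain
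$$\lambda\Pr\nolimits_\nu(M>\lambda)\to\gamma\quad\text{as }\lambda\to\infty,\text{ uniformly over }\nu\in\mathcal N.\tag{13}$$
Here $\Pr_\nu$ refers to the homogeneous market with initial law $\nu$.

LEMMA 5.5. *Suppose the rescaled pairs converge in law to $\nu$ along $z_k\to\infty$. Then the law of $(M-M_{\tau_{z_k}})/z_k$, given $\tau_{z_k}<T$, converges to the law of $M$ under $\Pr_\nu$.*

PROOF. Restart at $\tau_{z_k}$, divide the flow by $z_k$, and use the quadratic variation of $u$ as the clock. The belief becomes a stopped Brownian motion whose driving increments are independent of the initial pair. The flow satisfies Properties 1 and 2 for $C^k(q)=C(z_kq)/z_k$, and $|C^k-h|\le K/z_k$.

By Skorokhod representation, assume that the initial pairs and the Brownian paths converge almost surely. Brownian motion immediately crosses any level it hits. So the outcomes eventually agree, and the exit times from $(\delta,1-\delta)$ converge to the exit time $T_\delta$ of the limit.

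By Lemma 3.1 and the uniqueness in Lemma 5.2, the flows and the amounts spent on each security converge at every time before $T$. The convergence is locally uniform, since these paths are monotone with continuous limits. Hence the turnover and the stake at the exit times converge.

By (8), the probability that the remaining rescaled turnover exceeds $\epsilon$ has limit superior at most $\mathbb E_\nu[\min\{1,KZ_{T_\delta}/\epsilon\}]$. As $\delta\to0$, this tends to zero by Theorem 4.3, while $M_{T_\delta}\to M$. □

PROOF OF THEOREM 5.1. We first show that turnover before $\tau_z$ is negligible. Given the history at $\tau_z<T$, the event $E_z$ has probability at most $g\le Kz/V_{\tau_z}$. For large $\lambda$, inequality (7) and Lemmas 4.2 and 4.4 therefore give
$$\limsup_{z\to\infty}\;\lambda z\Pr(M_{\tau_z}>\lambda z)\le K(Z_0+1)(\lambda^{-1}+\lambda^{-\eta}).\tag{14}$$

Fix $\lambda$ and $\delta\in(0,1)$, and write $x=\lambda z$. Since $\Pr(\tau_z<T)=Z_0/z$, Lemma 5.5 gives
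$$\liminf_{x\to\infty}x\Pr(M>x)\ge Z_0\inf_{\nu\in\mathcal N}\lambda\Pr\nolimits_\nu(M>\lambda)$$
and
$$\limsup_{x\to\infty}x\Pr(M>x)\le Z_0\sup_{\nu\in\mathcal N}\lambda\Pr\nolimits_\nu\big(M\ge(1-\delta)\lambda\big)+\limsup_{z\to\infty}\lambda z\Pr(M_{\tau_z}>\delta\lambda z).$$
Let $\lambda\to\infty$, using (13) and (14), and then let $\delta\to0$. □

### 5.3. Trading Off Information and Turnover

A designer who wants the best chance of very heavy trade per dollar of subsidy should make $\gamma$ large. Regard the spread as a function of the midpoint price $m=(a+\beta)/2$. Then $|\mathbb Y|=\int_0^1s\,dm$, so the area is also the average information loss. It limits $\gamma$ as follows.

COROLLARY 5.6. *Under the conditions of Theorem 5.1, $\gamma\le1/(3|\mathbb Y|)$. The constant $1/3$ is the best possible, and Euclidean ball markets approach it as their radius grows.*

PROOF. Since $a=m+s/2$ and $\beta=m-s/2$, equation (9) gives $e^\theta=(2-s')/(2+s')$. Integrating by parts and applying the Cauchy–Schwarz inequality,
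$$J=\int_0^1s'\log\frac{2+s'}{2-s'}\,dm\;\ge\int_0^1(s')^2\,dm\;\ge12\Big(\int_0^1(\tfrac12-m)\,s'\,dm\Big)^2=12|\mathbb Y|^2.$$
For the Euclidean ball of radius $r\ge1$,
$$s(m)=\sqrt2\Big(\sqrt{r^2-2(m-\tfrac12)^2}-\sqrt{r^2-\tfrac12}\Big).$$
As $r\to\infty$, the function $rs$ converges to $\sqrt2\,m(1-m)$ uniformly together with its derivative. Both inequalities are therefore asymptotically tight. □

For example, the unit ball has $|\mathbb Y|=\pi/4-1/2$ and $J=2\log2$. For every admissible $R$ and every belief process in our model, it gives
$$\Pr(M>x)\sim\frac{\pi-2}{2\log2}\cdot\frac{Z_0}{x}\approx0.82\,\frac{Z_0}{x}.$$
For large radii, $\gamma\sim\sqrt2\,r$. A flatter ball earns less on each share, yet it is more likely to see very large turnover.

## 6. CONCLUSION

We let the volume in an adaptive-liquidity market be generated by myopic traders with a common continuous posterior. For tapered price spaces, turnover has a $1/x$ tail, the peak stake is exactly Pareto distributed, and the subsidy is lost almost surely. For two outcomes and a smooth tapered price space, the tail constant is determined by the subsidy and two geometric quantities.

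Several questions remain. With three or more outcomes we have matching orders of magnitude, but we have not shown that $x\Pr(M>x)$ converges. Our model also excludes jumps in beliefs, budget constraints, and strategic timing. It would be useful to know over what range of $x$ the law survives when these effects are small.
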